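# Local Solutions from Local Data in Geodesy: The Critical Cap Radius of an Isotropic Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gravity potential at a point is often computed from observations on a spherical cap around that point. We ask how large the cap must be when the noise is colored.

For an isotropic, exponentially smoothing operator and Gaussian noise with any bounded isotropic covariance, the answer depends on one number $r_*$, given by a Beurling–Malliavin density of the noise spectrum. A cap of radius $r>r_*$ determines the data on the whole sphere. If $r<\min(r_*,\pi/2)$, the color is asymptotically of no use. For solutions in a bounded set and every $\varepsilon>0$, data of noise level $\delta$ can then be simulated from white noise data of level $\delta^{1+\varepsilon}$ on the same cap, with an error smaller than any power of $\delta$. The bound $\pi/2$ cannot be raised in general.

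For the downward continuation of a potential from a Sobolev ball, evaluated at the center of the cap, we find the exact asymptotic minimax risk for all $r<r_*$. It is independent of the covariance and exceeds the risk with global data.

**MSC Classification:** 47A52, 62C20, 30D15, 86A22

**Keywords:** Regional data, colored noise, downward continuation, type problem, minimax risk

## 1 Introduction

This paper is concerned with the following question.

*How much of the orbit sphere must be observed in order to compute a local solution, and how does this depend on the color of the noise?*

Bauer, Mathé and Pereverzev [BMP05] estimate a functional $\langle l,x\rangle$ of the gravity potential by a functional $\langle z,y^\delta\rangle$ of the data, following [And86]. They show that colored noise can improve the accuracy of such local solutions. Their $z$ may live on the whole sphere. In regional modeling it is confined to a cap, a practice that goes back to Molodenskii's truncation theory [MEY62].

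Let $S$ be the unit sphere, $\Pi_n$ the projection of $L^2(S)$ onto the spherical harmonics of degree $n$, and $\lambda_n=n+\frac12$. We consider

$$y^\delta=Ax+\delta KW,\qquad A=\sum_n a_n\Pi_n,\qquad K=\sum_n k_n\Pi_n, \tag{1}$$

where $W$ is Gaussian white noise. Throughout we assume

$$|a_n|\le Ce^{-h_0n}\ \text{ for some } h_0>0,\qquad 0\le k_n\le1 .$$

No monotonicity or regularity of $(k_n)$ is required. Fix $p\in S$ and let $B_r$ be the open cap of radius $0<r\le\pi$ around $p$. The *data on $B_r$* are the random variables $\langle z,y^\delta\rangle$, $z\in L^2(B_r)$, where $z$ is extended by zero.

### 1.1 Noise models and regional data

Potential fields have been estimated from regional data by means of Slepian functions [SD06, PS17]. A logarithmic stability estimate for a related regional problem is given in [HGR26]. Exact minimax asymptotics for severely ill-posed problems are available when the problem can be diagonalized, see e.g. [GK99]. The restriction of holomorphic functions to a subset has been analyzed sharply in [Ero68, GH19, BN20, Fin25]. There the data misfit is measured in a supremum or $L^2$ norm, which corresponds to bounded or white noise.

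For a stationary process on the line, it is a classical problem to decide whether its values on an interval determine the whole process [LM64, DM76]. This *type problem* was solved by Poltoratski [Pol13], and our formula for $r_*$ comes from his theorem. That theory is one-dimensional, and it does not tell how accurately an inverse problem can be solved when the interval is too short.

### 1.2 Data functionals on a cap

Suppose first that $k_n=1$ for even $n$ and $k_n=0$ for odd $n$, so that the noise is antipodally symmetric. On a cap smaller than a hemisphere it is exactly a multiple of white noise. On a larger cap we see the odd part of $Ax$ without noise near the equator, hence everywhere by analyticity. Together with the symmetry of the noise, this determines the data on the rest of the sphere. Thus the color is useless for $r<\pi/2$, and for $r>\pi/2$ nothing is lost by using the cap.

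We show that a jump of this kind occurs for every isotropic covariance. The half concerning large caps follows quickly from [Pol13]. The main contribution is the other half, which to our knowledge is new: below the critical radius the color gives no asymptotic gain at all. For general solutions this needs a sampling inequality with subexponential loss in the order of the spherical harmonics, and here the hemisphere appears as a second threshold.

### 1.3 Outline

- Section 2 defines the critical radius, states the alternative and treats large caps.
- Section 3 treats small caps and shows that the bound $\pi/2$ is sharp.
- Section 4 computes the minimax risk for the potential at the center of the cap.
- Section 5 compares several noise models, and section 6 concludes.

## 2 The critical radius

### 2.1 Description of the radius

Let $\mathbb H=\mathbb Z+\frac12$. We regard the noise spectrum as an even function on $\mathbb H$ by putting $k(\pm\lambda_n)=k_n$.

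A family of disjoint bounded intervals $I_j$ is *long* if

$$\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty .$$

The interior Beurling–Malliavin density $d_*(\Lambda)$ of $\Lambda\subset\mathbb H$ is the infimum of all $d$ for which some long family satisfies $\#(\Lambda\cap I_j)\le d|I_j|$ for all $j$. We define

$$r_*=r_*(k)=\pi\sup\Big\{d_*(\Lambda):\ \Lambda\subset\mathbb H,\ \sum_{\lambda\in\Lambda}\frac{\log(1/k(\lambda))}{\lambda^2}<\infty\Big\}\in[0,\pi]. \tag{2}$$

We use the solution of the type problem for separated supports, in the following special case.

**Theorem 2.1** ([Pol13]) *Let $\mu$ be a finite positive measure on $\mathbb H$. The infimum of all $a>0$ for which the functions $\lambda\mapsto e^{i\lambda t}$, $|t|\le a$, are complete in $L^2(\mu)$ equals $\pi\sup d_*(\Lambda)$. The supremum is over all $\Lambda\subset\mathbb H$ with $\sum_{\lambda\in\Lambda}\lambda^{-2}\log\mu(\{\lambda\})>-\infty$.*

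Let $PW_a$ denote the entire functions of exponential type at most $a$ that are square integrable on $\mathbb R$. Part (iii) of the next lemma is an elementary case of the stability of the type, cf. [BS11].

**Lemma 2.2**

*(i) If $r<r_*$, there is a nonzero $E\in PW_{\pi-r}$ with $|E|\le k$ on $\mathbb H$ and $|E|\le1$ on $\mathbb R$.*

*(ii) If $r>r_*$, $|c(\lambda)|\le Ck(\lambda)\lambda^{-2}$, and $\sum_{\mathbb H}c(\lambda)e^{i\lambda t}=0$ for $|t|\le r$, then $c=0$.*

*(iii) The radius $r_*$ is unchanged if $k$ is altered on a set $\Lambda_0$ with $\sum_{\Lambda_0}1/|\lambda|<\infty$, or replaced by $\max(k(\lambda),e^{-h_0|\lambda|})$.*

**Proof**
Apply theorem 2.1 to $\mu(\{\lambda\})=k(\lambda)^2/\lambda^2$. Completeness gives (ii).

If $r<r_*$, incompleteness gives a nonzero function $\phi(t)=\sum c(\lambda)e^{i\lambda t}$ with $|c(\lambda)|\le Ck(\lambda)/|\lambda|$ that vanishes on $[-r,r]$. Since $\phi(t+2\pi)=-\phi(t)$, a small multiple of $\int_r^{2\pi-r}\phi(t)e^{-iw(t-\pi)}dt$ has the properties in (i).

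For (iii), consider a family of disjoint intervals with $\#(\Lambda_0\cap I_j)>\varepsilon|I_j|$. It satisfies

$$\sum_j\frac{|I_j|}{\operatorname{dist}(0,I_j)+|I_j|}\le\frac1\varepsilon\sum_{\Lambda_0}\frac1{|\lambda|}<\infty,$$

so it is not long. Such intervals can therefore be discarded from any long family, and $d_*(\Lambda\setminus\Lambda_0)=d_*(\Lambda)$. This proves the first claim. If $\Lambda$ is admissible in (2) for $\max(k,e^{-h_0|\lambda|})$, then its subset where $k<e^{-h_0|\lambda|}$ has a finite sum of reciprocals. The second claim follows. ∎

### 2.2 The alternative

A function is *zonal* if it is invariant under rotations about $p$.

**Theorem 2.3** *Consider the model (1).*

*(a) Let $r>r_*$. For every $z\in L^2(S)$ there are $z_j\in L^2(B_r)$ such that $\langle z_j,y^\delta\rangle\to\langle z,y^\delta\rangle$ almost surely, for every $x$ and $\delta$.*

*(b) Let $r<\min(r_*,\pi/2)$, $\varepsilon>0$ and $j\ge1$. For all small $\delta$ there is a randomization, independent of $x$, with the following property. Applied to the white noise data $Ax+\delta^{1+\varepsilon}W$ on $B_r$, it produces a process whose law is within total variation distance $\delta^j\|x\|$ of the law of the data (1) on $B_r$.*

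*(c) If $x$ is restricted to zonal functions, then (b) holds for all $r<r_*$.*

Conversely, adding independent noise with covariance $\delta^2(I-K^2)$ turns (1) into white noise data of level $\delta$. This gives the following consequence.

**Corollary 2.4** *Let $r<\min(r_*,\pi/2)$. Let $\mathcal R_K(\delta)$ be the minimax risk from the data on $B_r$, for any loss with values in $[0,1]$ and any class of solutions with $\|x\|\le R$. Randomized estimators are allowed. Then, for every $\varepsilon>0$, $j\ge1$ and all small $\delta$,*

$$\mathcal R_I(\delta^{1+\varepsilon})-R\delta^j\le\mathcal R_K(\delta)\le\mathcal R_I(\delta).$$

After rescaling the loss, this covers every bounded functional, as well as recovery of the whole solution, under every source condition.

Put $D=\sum\lambda_n\Pi_n=(\frac14-\Delta)^{1/2}$. By finite propagation speed, $\cos(tD)$ enlarges supports by at most $|t|$. Hence $\psi(D)$ enlarges them by at most $\varepsilon$ whenever $\psi\in PW_\varepsilon$ is even [CGT82].

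**Proof of theorem 2.3 (a)**
Let $K'$ have the spectrum $k_n'=\max(k_n,e^{-h_0\lambda_n})$. By lemma 2.2 (iii) its critical radius is $r_*$. We claim that $K'L^2(B_r)$ is dense in $L^2(S)$.

Suppose that $g$ is orthogonal to this space, so that $K'g=0$ on $B_r$. Take $r_*<r'<r$ and $\phi\in C_c^\infty(B_{r-r'})$. Then

$$0=\langle\cos(tD)\phi,K'g\rangle=\sum_nk_n'\langle\phi,\Pi_ng\rangle\cos\lambda_nt,\qquad|t|\le r'.$$

The numbers $\langle\phi,\Pi_ng\rangle$ decay rapidly, so they all vanish by lemma 2.2 (ii). Thus each $\Pi_ng$ vanishes on an open set, and $g=0$.

Now choose $z_j$ with $\|K'(z-z_j)\|\le2^{-j}$. Then the mean and the standard deviation of $\langle z-z_j,y^\delta\rangle$ are $O(2^{-j})$. ∎

## 3 Error analysis below the critical radius

Write $\|f\|_{B_r}$ for the norm of $L^2(B_r)$. The size of a signal relative to the colored noise on the cap is

$$|f|_{K,r}=\sup\{|\langle z,f\rangle|:\ z\in L^2(B_r),\ \|Kz\|\le1\}.$$

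Parts (b) and (c) of theorem 2.3 rest on the following estimate.

**Proposition 3.1** *Let $r<\min(r_*,\pi/2)$. For every $\theta\in(0,1)$ there is $C_\theta$ such that*

$$|Ax|_{K,r}\le C_\theta\|Ax\|_{B_r}^{1-\theta}\|x\|^\theta,\qquad x\in L^2(S). \tag{3}$$

*For zonal $x$ this holds for all $r<r_*$.*

We prove it in sections 3.1–3.4, allowing complex scalars.

### 3.1 Finding a majorant

Put $\|G\|_k^2=\sum_{\mathbb H}k(\lambda)^2|G(\lambda)|^2$. Bounds of the following kind are familiar from weighted approximation, see [LM64] and [Koo88, Ch. VI].

**Lemma 3.2** *Let $r<r_*$. For every $\eta>0$,*

$$|G(w)|\le C_\eta e^{\eta|w|+r|\operatorname{Im}w|}\|G\|_k,\qquad G\in PW_r,\ w\in\mathbb C. \tag{4}$$

*Moreover, $|G(\lambda)|\le M(\lambda)\|G\|_k$ on $\mathbb H$ for an even function $M\ge1$ with*

$$\log M(\lambda)=o(|\lambda|),\qquad\sum_{\mathbb H}\lambda^{-2}\log M(\lambda)<\infty. \tag{5}$$

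**Proof**
Let $\|G\|_k\le1$ and take $E$ from lemma 2.2 (i). Since $GE\in PW_\pi$, the sampling theorem gives

$$\sup_{\mathbb R}|GE|^2\le\sum_{\mathbb H}|GE|^2\le1 .$$

Thus $\log|G|\le\Omega:=\log(1/|E|)$ on $\mathbb R$. Here $\Omega\ge0$ and $\int\Omega(t)(1+t^2)^{-1}dt<\infty$, because $E$ is a nonzero Paley–Wiener function.

Let $U$ be the Poisson integral of $\Omega$ in both half-planes. Then $\log|G(w)|\le r|\operatorname{Im}w|+U(w)$. Averaging over the disc of radius $\rho$ around $w$ yields

$$\log|G(w)|\le r|\operatorname{Im}w|+r\rho+\frac1{\pi\rho^2}\iint_{|\zeta-w|<\rho}U. \tag{6}$$

The Poisson semigroup and dominated convergence give

$$\frac1\pi\int_{\mathbb R}\frac{b\,U(t+iy)}{b^2+t^2}\,dt=U(i(b+|y|)),\qquad U(ib)=o(b)\quad(b\to\infty). \tag{7}$$

Hence $\int_{-b}^bU(t+iy)\,dt=o(b^2)$, uniformly for $|y|\le b$. Take $b=2|w|$ and $\rho=\eta|w|/(2\pi)$ with $\eta<1$. The last term of (6) is then $o(|w|)$. This proves (4) for large $w$, and the maximum principle covers the rest.

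Let $M(\lambda)$ be the best constant in the second assertion, or $1$ if that is larger. It is even, and the first part of (5) follows from (4). The second part follows from (6) with $\rho=\frac12$ and (7) with $b=1$. ∎

### 3.2 Passing to the sphere

Use polar coordinates $(\vartheta,\varphi)$ about $p$. A function has *order* $\pm m$ if it is of the form $z(\vartheta)e^{\pm im\varphi}$. Functions of order $m$ contain no degrees below $m$, so the samples with $|\lambda|<m$ are missing from $\|Kz\|$. We replace them by zeros of density $\frac12$. This is the source of the bound $\pi/2$.

**Lemma 3.3** *Let $r<\min(r_*,\pi/2)$ and $\eta>0$. Every $z\in L^2(B_r)$ of order $\pm m$ satisfies*

$$\|\Pi_nz\|\le C_\eta e^{\eta m}\sqrt{\lambda_n}\,M(\lambda_n)\|Kz\|,\qquad n\ge0, \tag{8}$$

*with $C_\eta$ independent of $m$ and $n$. For $m=0$ this holds for all $r<r_*$.*

**Proof**
By density we may assume $z\in C_c^\infty(B_r)$, and by homogeneity it suffices to bound the left side when $\|Kz\|\le1$.

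*Step 1: an entire function.* The normalization of the spherical harmonics gives, for $n\ge m$,

$$\|\Pi_nz\|^2=\lambda_nQ_m(\lambda_n)|G(\lambda_n)|^2,$$

where

$$Q_m(w)=\prod_{j=-m}^{m-1}\big(w-j-\tfrac12\big),\qquad G(w)=\sqrt{2\pi}\int_0^rz(\vartheta)P^{-m}_{w-1/2}(\cos\vartheta)\sin\vartheta\,d\vartheta .$$

By the Mehler–Dirichlet formula [DLMF, 14.12.1],

$$P^{-m}_{w-1/2}(\cos\vartheta)=\frac{\sqrt{2/\pi}}{\Gamma(m+\frac12)\sin^m\vartheta}\int_0^\vartheta(\cos t-\cos\vartheta)^{m-1/2}\cos wt\,dt. \tag{9}$$

So $G$ is even and entire of type at most $r$. It decays rapidly on $\mathbb R$, since $w^{2j}G(w)$ is the transform of $D^{2j}z$.

Let $q_m$ be the product of those factors of $Q_m$ for which $j$ is even. Then $|Q_m(w)|=|q_m(w)q_m(-w)|$. At $w=\lambda_n$, $n\ge m$, the factors of $Q_m$ are the consecutive integers $n-m+1,\dots,n+m$, and $q_m$ takes every other one. Hence

$$\frac1{2m+1}\le\frac{q_m(\pm\lambda_n)^2}{Q_m(\lambda_n)}\le2m+1 .$$

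The function $H=q_mG\in PW_r$ therefore satisfies

$$\sum_{|\lambda|>m}k(\lambda)^2|H(\lambda)|^2\le4(2m+1),\qquad\|\Pi_nz\|^2\le(2m+1)\lambda_n|H(\lambda_n)|^2. \tag{10}$$

For $m=0$, lemma 3.2 now gives (8). For $m\ge1$ let $X=\max\{|H(\lambda)|:\lambda\in\mathbb H,\ |\lambda|<m\}$. Then $\|H\|_k\le C\sqrt m\,(X+1)$. By lemma 3.2 it remains to show that $X\le C_\eta e^{6\eta m}$ for every $\eta\in(0,1)$.

For each fixed $m$, $X$ is bounded independently of $z$. To see this, apply lemma 3.2 to $k1_{\{|\lambda|>m\}}$, which has the same critical radius. So we may assume that $m$ is large.

*Step 2: points where $H$ is small.* Choose $d$ with $r/\pi<d<\min(r_*/\pi,\frac12)$, and a set $\Lambda$ admissible in (2) with $d_*(\Lambda)>d$. Let $Z$ consist of the zeros of $q_m$ and of those $\lambda\in\Lambda$ with $m<|\lambda|\le2m$ and $k(\lambda)\ge e^{-\eta m}$. By (10),

$$|H|\le Y:=2\sqrt{2m+1}\,e^{\eta m}\quad\text{on }Z.$$

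We claim that, uniformly over intervals $I\subset[-2m,2m]$,

$$\#(Z\cap I)\ge d|I|-o(m). \tag{11}$$

Inside $(-m,m)$ this holds because $d<\frac12$.

Outside, suppose that for some $\beta>0$ and infinitely many $m$ an interval $I_m\subset\pm[m,2m]$ contained at most $d|I_m|-\beta m$ points of $\Lambda$. Then $|I_m|\ge\beta m$, so a lacunary subfamily would be long. This contradicts $d_*(\Lambda)>d$. Finally, the number of points of $\Lambda$ excluded by the condition on $k$ is at most

$$\frac{4m}\eta\sum_{\lambda\in\Lambda,\ |\lambda|>m}\frac{\log(1/k(\lambda))}{\lambda^2}=o(m).$$

This proves (11).

*Step 3: Jensen's formula.* Let $X$ be attained at $t_0$ and put $\rho=\eta m$. Let $\mathcal L$ be the Lagrange polynomial that interpolates $H$ at the $J$ points of $Z\cap(t_0-\rho,t_0+\rho)$. These points have integer distances. On the disc $|w-t_0|\le\rho$ we therefore have

$$|\mathcal L|\le Y\sum_{i=1}^J\frac{(2\rho)^{J-1}}{(i-1)!\,(J-i)!}\le Ye^{4\rho}.$$

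Let $n(u)$ count the interpolation points within distance $u$ of $t_0$. Integrating (11) over $[\beta\rho,\rho]$, with $\beta>0$ arbitrarily small, gives

$$\int_0^\rho\frac{n(u)}u\,du\ge2d\rho-o(m).$$

The mean of $r|\operatorname{Im}w|$ on the boundary circle is $2r\rho/\pi$. Apply Jensen's formula to $H-\mathcal L$, and use (4) with a small parameter $\eta'$ in place of $\eta$. We obtain

$$X\le Ye^{4\rho}+e^{-2(d-r/\pi)\rho+o(m)}\Big(C_{\eta'}e^{2\eta'm}\sqrt m\,(X+1)+Ye^{4\rho}\Big).$$

Take $\eta'=(d-r/\pi)\eta/2$. For large $m$ this gives $X\le2Ye^{4\rho}+\frac12(X+1)$, and hence $X\le e^{6\eta m}$. ∎

The decomposition into orders is orthogonal, commutes with $K$ and preserves $L^2(B_r)$. Only orders $|m|\le n$ contribute to $\Pi_nz$. So (8) and (5) imply, for $r<\min(r_*,\pi/2)$,

$$\|\Pi_nz\|\le C_\eta e^{\eta n}\|Kz\|,\qquad z\in L^2(B_r),\ \eta>0. \tag{12}$$

### 3.3 Finding a multiplier

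Next we damp the growth of $M$ by an operator that almost preserves supports and low degrees. Put $\kappa(\lambda)=1/(4\lambda^2M(\lambda))$.

**Lemma 3.4** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For each $N\ge1$ there is an even $\psi\in PW_\varepsilon$ such that, for $\lambda\in\mathbb H$ and every $\eta>0$,*

$$|1-\psi(\lambda)|\le Ce^{-cN}\quad\text{if }|\lambda|\le N,\qquad|\psi(\lambda)|\le C_\eta e^{\eta N}\kappa(\lambda).$$

*The constants do not depend on $N$.*

**Proof**
By (5), $r_*(\kappa)=\pi$. Thus (4) holds with $\kappa$ and $a=\pi-\varepsilon$ in place of $k$ and $r$.

*Step 1: extension of analytic functions.* Let $\Phi$ be holomorphic and bounded by $1$ in the complex $\beta$-neighborhood of $[-a,a]$. For $g\in L^2(-a,a)$ put $G(w)=\int g(t)e^{iwt}dt$. If $\operatorname{dist}(\zeta,[-a,a])=\beta/2$, there is a ray from the origin on which

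$$\operatorname{Re}(-iw\zeta)+a|\operatorname{Im}w|\le-\beta|w|/2 .$$

Integration along this ray and (4) give

$$\Big|\int\frac{g(t)}{\zeta-t}\,dt\Big|=\Big|\int e^{-iw\zeta}G(w)\,dw\Big|\le C\|G\|_\kappa .$$

By Cauchy's formula, $|\int g\Phi|\le C\|G\|_\kappa$. The Riesz representation theorem now shows that $\Phi(t)=\sum_{\mathbb H}e(\lambda)e^{i\lambda t}$ almost everywhere on $[-a,a]$, with $|e(\lambda)|\le C\kappa(\lambda)$. By translation, the same holds for the interval $[\varepsilon,2\pi-\varepsilon]$.

*Step 2: correction of a Gaussian cut-off.* Let $\chi$ be the convolution of $1_{[-2N,2N]}$ with the centered normal density of variance $N$. Then

$$|1-\chi|\le2e^{-N/2}\ \text{ on }[-N,N],\qquad\chi(\lambda)e^{\eta|\lambda|}\le2e^{3\eta N}\quad(0<\eta\le1).$$

By Poisson summation,

$$\Phi(t):=\sum_{\mathbb H}\chi(\lambda)e^{i\lambda t}=\sum_{j\in\mathbb Z}(-1)^j\,\frac{2\sin2N(t+2\pi j)}{t+2\pi j}\,e^{-N(t+2\pi j)^2/2}.$$

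Hence $|\Phi|\le Ce^{-cN}$ in the $\beta$-neighborhood of $[\varepsilon,2\pi-\varepsilon]$, where $c=\varepsilon^2/16$ and $\beta=\varepsilon^2/48$.

Step 1 gives coefficients $|e(\lambda)|\le Ce^{-cN}\kappa(\lambda)$ such that $\sum(\chi-e)(\lambda)e^{i\lambda t}$ vanishes on $[\varepsilon,2\pi-\varepsilon]$. So $\chi-e$ is the restriction to $\mathbb H$ of a function in $PW_\varepsilon$. Let $\psi$ be its even part. Both bounds follow, the second because $\log(1/\kappa(\lambda))=o(|\lambda|)$. ∎

### 3.4 Bounding the information from above

**Proof of proposition 3.1**
Let $\|x\|\le1$, $f=Ax$, and let $z\in L^2(B_r)$ satisfy $\|Kz\|\le1$. If $x$ is zonal, replace $z$ by its zonal part; then only the case $m=0$ of lemma 3.3 is needed below.

Fix a small $\varepsilon>0$. For $N\ge1$ let $f_0$ be the part of $f$ with $\lambda_n\le N$, and let $z_0$ be the part of $z$ with orders $|m|\le N$. With $\psi$ from lemma 3.4 we have

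$$\langle z,f\rangle=\langle\psi(D)z_0,f_0\rangle+\langle(1-\psi(D))z_0,f_0\rangle+\langle z,f-f_0\rangle .$$

By (12) and the decay of $a_n$, the last two terms are $O(e^{-cN})$ for some $c=c(\varepsilon)\in(0,h_0/2]$.

The function $\psi(D)z_0$ is supported in the closure of $B_{r+\varepsilon}$. By (8) and lemma 3.4,

$$\|\psi(D)z_0\|^2\le C_\eta e^{2\eta N}\sum_n\lambda_n\kappa(\lambda_n)^2M(\lambda_n)^2\le C_\eta'e^{2\eta N}$$

for every $\eta>0$. Also $\|f-f_0\|\le Ce^{-h_0N}$. Altogether, for small $\eta$,

$$|f|_{K,r}\le C_\eta\big(e^{\eta N}\|f\|_{B_{r+\varepsilon}}+e^{-cN}\big).$$

Choosing $N=\max\big(1,\,c^{-1}\log(1/\|f\|_{B_{r+\varepsilon}})\big)$ yields

$$|f|_{K,r}\le C_\eta\|f\|_{B_{r+\varepsilon}}^{1-\eta/c}. \tag{13}$$

It remains to return to $B_r$. The function $f$ is bounded in every Sobolev norm, so interpolation gives

$$\sup_{B_r}|f|\le C\|f\|_{H^2(B_r)}\le C_\theta\|f\|_{B_r}^{1-\theta},\qquad0<\theta<1. \tag{14}$$

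On each great circle through $p$, $f$ extends to a uniformly bounded holomorphic function of the arc length $t$ in $|\operatorname{Im}t|<h_0/2$. The harmonic measure of $[-r,r]$ in this strip tends to $1$ at $\pm r$. By the two-constants theorem,

$$\sup_{B_{r+\varepsilon}}|f|\le C\sup_{B_r}|f|^{1-\theta}$$

once $\varepsilon$ is small enough. We choose $\varepsilon$ first and then $\eta$. Together with (13) and (14) this proves (3). ∎

**Proof of theorem 2.3 (b) and (c)**
Put $Tx=(\delta^{-1-\varepsilon}1_{B_r}Ax,\ \delta^jx)$, with $x$ restricted to zonal functions in case (c). Choose $\theta$ so that $(1+\varepsilon)(1-\theta)-j\theta>1$. For small $\delta$, (3) gives

$$|\langle z,Ax\rangle|\le\delta\|Kz\|\,\|Tx\|,\qquad z\in L^2(B_r).$$

By the Riesz representation theorem there is a linear map $V$ with $\langle Vz,Tx\rangle=\langle z,Ax\rangle$ and $\|Vz\|\le\delta\|Kz\|$.

Suppose we observe $Y=Tx+W'$, where $W'$ is white noise on the product space. Let $\zeta$ be an independent centered Gaussian process, linear in $z$, with variance $\delta^2\|Kz\|^2-\|Vz\|^2$. Then $z\mapsto\langle Vz,Y\rangle+\zeta(z)$ has exactly the law of the data (1) on $B_r$.

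The first component of $Y$ is a rescaling of the white noise data. Replacing the second component by pure noise changes the law by at most $\delta^j\|x\|$ in total variation. ∎

### 3.5 Caps larger than a hemisphere

**Proposition 3.5** *Let $a_n=e^{-hn}$ with $h>0$. Let $k_n=0$ if $n$ is a power of two, and $k_n=1$ otherwise. Then $r_*=\pi$, but the conclusion of theorem 2.3 (b) fails for every $r\in(\pi/2,\pi)$.*

**Proof**
Lemma 2.2 (iii) gives $r_*=\pi$. Let $n$ be a power of two and let $x$ be the normalized multiple of $\sin^n\vartheta\cos n\varphi$. Its norm outside $B_r$ is $O(e^{-bn})$ for some $b\in(0,h)$.

Since $Kx=0$, the function $z=1_{B_r}x$ satisfies $\|Kz\|=O(e^{-bn})$, while $\langle z,Ax\rangle\sim e^{-hn}$. At the level $\delta=e^{-(h-b/2)n}$, the colored data therefore distinguish $x$ from $0$ with error probabilities tending to zero. For small $\varepsilon$ we have $\|Ax\|=o(\delta^{1+\varepsilon})$, so the white noise data cannot do this. ∎

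## 4 The accuracy of a local solution

We now specialize to downward continuation:

$$a_n=b(\lambda_n)e^{-h\lambda_n},\qquad h>0,\quad b\text{ a polynomial that is positive on }[\tfrac12,\infty). \tag{15}$$

Here $e^h$ is the ratio of the orbit radius to the Earth's radius. Degrees $0$, $1$ and $2$ of $b$ correspond to observing the potential and its first and second radial derivatives. For $s>1$ and $R>0$ let

$$\tau_\delta^2(r)=\inf_{\hat l}\ \sup_{\|D^sx\|\le R}\mathbb E\,|\hat l-x(p)|^2,$$

where the infimum is over all estimators based on the data on $B_r$.

Let $\mathsf K(\nu)$ be the complete elliptic integral of modulus $\nu$, and $\mathsf K'(\nu)=\mathsf K(\sqrt{1-\nu^2})$. Define $\nu$, $\nu_r$ and $\gamma$ by

$$\pi\frac{\mathsf K'(\nu)}{\mathsf K(\nu)}=h,\qquad\nu_r=\nu\operatorname{sn}\Big(\frac r\pi\mathsf K(\nu),\nu\Big),\qquad\gamma(r,h)=\frac{\mathsf K'(\nu)}{\mathsf K'(\nu_r)}.$$

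For $r<\pi$ we have $\nu_r<\nu$, and hence $\gamma<1$.

**Theorem 4.1** *Assume (15). For every isotropic covariance as in (1) and every $r<r_*$,*

$$\tau_\delta^2(r)\sim\frac{R^2}{4\pi(s-1)}\Big(\frac{\gamma(r,h)}h\log\frac1\delta\Big)^{2-2s}\qquad\text{as }\delta\to0 .$$

*This risk is attained by a Tikhonov data functional on $B_r$ that does not involve $K$.*

With global data, a spectral cut-off just below degree $h^{-1}\log(1/\delta)$ bounds the risk asymptotically by the same expression with $\gamma=1$. Together with theorem 2.3 (a), this answers the opening question.

**Corollary 4.2** *Assume (15). If $r>r_*$, then $\tau_\delta(r)=\tau_\delta(\pi)$ for all $\delta$. If $r<r_*$, then*

$$\tau_\delta(r)\ge\big(\gamma(r,h)^{1-s}-o(1)\big)\tau_\delta(\pi),\qquad\gamma(r,h)^{1-s}>1 .$$

As in [Don94], we reduce the theorem to a modulus of continuity,

$$\omega(\delta)=\sup\{x(p):\ \|D^sx\|\le1,\ \|Ax\|_{B_r}\le\delta\}.$$

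By averaging over rotations about $p$, we may restrict this supremum to zonal $x$. In the rest of this section, $L=\log(1/\delta)$ and $c=\gamma(r,h)/h$.

**Proposition 4.3** *Assume (15) and $0<r<\pi$. Then $\omega(\delta)^2\sim(cL)^{2-2s}/(4\pi(s-1))$ as $\delta\to0$.*

**Proof of theorem 4.1**
Let $l$ be the evaluation at $p$, and let $z\in L^2(B_r)$ minimize the Tikhonov functional

$$R^2\|D^{-s}(l-Az)\|^2+\delta^2\|z\|^2 .$$

Since $\|Kz\|\le\|z\|$, the minimum bounds the risk of $\langle z,y^\delta\rangle$. By Hilbert space duality it equals

$$\sup\{x(p)^2:\ R^{-2}\|D^sx\|^2+\delta^{-2}\|Ax\|_{B_r}^2\le1\}\le R^2\omega(\delta/R)^2 .$$

For the lower bound, let $x$ be $R$ times a zonal function that asymptotically attains $\omega(\delta^{1+\varepsilon})$. By proposition 3.1, $|Ax|_{K,r}=o(\delta)$. The laws of the data under $x$ and $-x$ therefore have total variation distance $o(1)$. Hence $\tau_\delta^2(r)\ge(1-o(1))R^2\omega(\delta^{1+\varepsilon})^2$. Apply proposition 4.3 and let $\varepsilon\to0$. ∎

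The proof of proposition 4.3 is one-dimensional. It transplants a Chebyshev basis by a conformal map, an idea due to Erokhin [Ero68].

### 4.1 Reduction to a strip

For $x=\sum x_nP_n(\cos\vartheta)$ we have

$$x(p)=\sum x_n,\qquad\|D^sx\|^2=2\pi\sum\lambda_n^{2s-1}x_n^2 .$$

Put

$$g(t)=(\cos(tD)Ax)(p)=\sum a_nx_n\cos\lambda_nt,\qquad|\operatorname{Im}t|<h .$$

Formula (9) with $m=0$ gives the first inequality in

$$C^{-1}\sup_{B_r}|Ax|\le\sup_{[-r,r]}|g|\le C\|Ax\|_{H^2(B_r)}. \tag{16}$$

For the second, extend $Ax|_{B_r}$ to $H^2(S)$ and use finite propagation speed and the Sobolev embedding.

As a function of $\cos t$, the expression $\nu^2\operatorname{sn}^2(\mathsf K(\nu)t/\pi,\nu)$ maps the ellipse $\{\cos t:|\operatorname{Im}t|<h\}$ conformally onto $\mathbb C\setminus[1,\infty)$. It maps $[\cos r,1]$ onto $[0,\nu_r^2]$. Put $h'=\pi\mathsf K'(\nu_r)/\mathsf K(\nu_r)$. Then the equation

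$$\nu\operatorname{sn}(\mathsf K(\nu)t/\pi,\nu)=\nu_r\operatorname{sn}(\mathsf K(\nu_r)\sigma/\pi,\nu_r)$$

defines a conformal map $\cos t\mapsto\cos\sigma$ onto the ellipse with parameter $h'$, which takes $[\cos r,1]$ onto $[-1,1]$.

The function $\sigma(t)$ extends analytically across the line $\operatorname{Im}t=h$, with $\sigma'>0$ on that line. Comparing the poles at $t=ih$ and $\sigma=ih'$ gives

$$\sigma'(ih)=\mathsf K(\nu)/\mathsf K(\nu_r)=ch'. \tag{17}$$

The harmonic measure of $[-r,r]+2\pi\mathbb Z$ in the strip is $u=1-|\operatorname{Im}\sigma|/h'$.

For smooth $\beta$ supported in $[t_1,t_2]\subset(0,\infty)$, let

$$F_\pm(t)=\sum_n\beta(\lambda_n/L)\,b(\lambda_n)^{\pm1}e^{i\lambda_nt}.$$

Summing by parts $j$ times gives, for $|\operatorname{Im}t|\le2h$,

$$|F_\pm(t)|\le C_jL^C\big(1+L|1-e^{it}|\big)^{-j}\max_{t_1\le v\le t_2}e^{-vL\operatorname{Im}t}. \tag{18}$$

Below we put $\varsigma=J(\log L)/L$, with $J$ fixed but arbitrarily large. The exponents $C$ do not depend on $j$ or $J$, and $O(L^{-\infty})$ denotes a quantity smaller than every power of $1/L$.

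### 4.2 Bounding the modulus from above

Let $x$ be admissible for $\omega(\delta)$. Delete from $g$ the terms with $\lambda_n>2L/h$. By (14) and (16), the remaining sum is $O(e^{-(1-\theta)L})$ on $[-r,r]$ for each $\theta>0$. It is $O(L^C)$ on the strip. The two-constants theorem gives

$$|g|\le L^Ce^{-(1-\theta)Lu}.$$

Fix $0<t_2<c$. By (17) we can choose small positive $\theta$, $v_0$ and $t_1$ such that, on the line $t=v+i(h-\varsigma)$,

$$|g|\le L^{C-2Jt_1}\ \text{ for all }v,\qquad|g|\le L^{C-J(t_2+\theta)}\ \text{ for }|v|\le v_0 .$$

For the degrees that were kept,

$$x_n=\frac1{\pi b(\lambda_n)}\int_{-\pi}^\pi g(v+i(h-\varsigma))\,e^{i\lambda_n(v-i\varsigma)}dv .$$

Hence $x_n=O(L^{-\infty})$, uniformly for $\lambda_n\le t_1L$.

Let $0\le\beta\le1$ be smooth, supported in $[t_1/2,t_2]$ and equal to $1$ on $[t_1,t_2-\theta]$. Splitting the integral at $|v|=v_0$ and using (18), we find

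$$\sum_n\beta(\lambda_n/L)x_n=\frac1\pi\int_{-\pi}^\pi g(v+i(h-\varsigma))F_-(v-i\varsigma)\,dv=O(L^{C-J\theta})+O(L^{C+Jt_2-j}).$$

Choosing first $J$ and then $j$ large shows that this is $O(L^{-\infty})$. By the Cauchy–Schwarz inequality,

$$|x(p)|\le\Big(\frac1{2\pi}\sum_{\lambda_n>(t_2-\theta)L}\lambda_n^{1-2s}\Big)^{1/2}+O(L^{-\infty}).$$

Letting $t_2\to c$ and $\theta\to0$ gives the upper bound in proposition 4.3.

### 4.3 Bounding the modulus from below

Let $\beta\ge0$ be smooth, nonzero and supported in $[t_1,t_2]$, where now $t_1>c$. The coefficients $x_n^0=\beta(\lambda_n/L)$ correspond to

$$g^0(t)=\tfrac12\big(F_+(ih-t)+F_+(ih+t)\big).$$

The quotient $g^0(t)/\cos(t/2)$ is a polynomial in $\cos t$, hence a holomorphic function of $\cos\sigma$. So we can expand

$$g^0(t)=\cos(t/2)\sum_{i\ge0}c_i\cos i\sigma(t),\qquad|c_i|\le L^Ce^{-ih'}.$$

Consider the curve $\operatorname{Im}\sigma=h'-\varsigma$. Since $t_1>c$, (17) and (18) give $|g^0|\le L^{C-J(1+2\theta)/h'}$ on the part of the curve in a small fixed neighborhood of $t=ih$, for some $\theta\in(0,1)$. On the rest of a period, (18) gives $g^0=O(L^{-\infty})$. Cauchy's estimate on this curve shows that

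$$|c_i|e^{ih'}=O(L^{C-J\theta/h'})\qquad\text{for }i\le(1+\theta)L/h' .$$

As $J$ is arbitrary, these numbers are $O(L^{-\infty})$.

Remove these terms from the expansion and call the result $g$. Then $g-g^0=O(L^{-\infty})$ on the strip. On $[-r,r]$, where $\sigma$ is real, we have $|g|\le L^Ce^{-(1+\theta)L}$. Consequently $g=\sum a_nx_n\cos\lambda_nt$ with $x_n-x_n^0=O(L^{-\infty})$, uniformly in $n$.

Delete the degrees with $\lambda_n>(t_2+2/h)L$. This changes $g$ on the real axis by $O(e^{-2L})$. By (16), the resulting $x$ satisfies $\|Ax\|_{B_r}\le\delta$ for small $\delta$. Moreover $\|D^sx\|\ge1$ and

$$\frac{x(p)^2}{\|D^sx\|^2}\sim\frac{L^{2-2s}}{2\pi}\,\frac{\big(\int\beta\big)^2}{\int v^{2s-1}\beta(v)^2dv}.$$

The supremum of the last quotient over $\beta$ is $\int_c^\infty v^{1-2s}dv=c^{2-2s}/(2s-2)$. This completes the proof of proposition 4.3. ∎

**Remark 4.4** If $h\to0$ with $r/h$ fixed, then $\gamma(r,h)$ tends to the arithmetic-geometric mean of $1$ and $\tanh(\pi r/2h)$. For $r=h$ this limit is about $0.96$.

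## 5 Comparison of different noise models

### 5.1 Monotone spectra

Let $(k_n)$ be non-increasing. If $\sum_{n\ge1}n^{-2}\log(1/k_n)<\infty$, then $r_*=\pi$. Otherwise $r_*=0$, because a set with $d_*>0$ contains a fixed proportion of every large dyadic block.

Thus a polynomially decaying noise spectrum gives the same constant in theorem 4.1 as white noise, on every cap with $r<\pi$. In contrast, the model $K=(AA^*)^\beta$, $\beta>0$, from [BMP05] has an exponentially decaying spectrum. For it, every cap is as good as the whole sphere.

### 5.2 Spectral lines

Let $q\ge2$, and let $k_n=1$ if $q$ divides $n$ and $k_n=0$ otherwise. Then $r_*=\pi/q$. Assume (15).

With global data, all degrees not divisible by $q$ are known exactly. For the others, a spectral cut-off and the two-point bound used above give $1/q$ times the white noise risk, asymptotically. Therefore

$$\lim_{\delta\to0}\frac{4\pi(s-1)}{R^2}\Big(\frac1h\log\frac1\delta\Big)^{2s-2}\tau_\delta^2(r)=\begin{cases}\gamma(r,h)^{2-2s},&r<\pi/q,\\[2pt] 1/q,&r>\pi/q.\end{cases}$$

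The limit jumps by a factor greater than $q$ at the critical radius.

### 5.3 Spectral gaps

Let $k_n=0$ for $2^j\le n\le2^j(1+j^{-1/2})$, $j\ge2$, and $k_n=1$ otherwise. These gaps form a long family, so $r_*=0$. The noise differs from white noise only on a set of degrees of density zero, yet every cap determines the global data.

In particular, a monotone upper bound for the covariance, as used in [BMP05], does not in general determine the critical radius. The smallest such bound is the constant $1$ for this example, for those of section 5.2 and for white noise.

## 6 Conclusion

For the potential at the center of a cap, an isotropic noise covariance enters in one of two ways. Above the critical radius (2), the cap carries all of the global information. Below it, the asymptotic minimax risk over Sobolev balls is that of white noise, and a data functional that ignores the covariance is optimal. On caps smaller than a hemisphere, the comparison with white noise extends to every bounded loss and every bounded class of solutions.

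The case $r=r_*$ is not decided here. For $\pi/2\le r<r_*$ the comparison is proved for zonal solutions only, and proposition 3.5 shows that it can fail for general solutions when $r>\pi/2$. The functionals in theorem 2.3 (a) depend on the covariance, and we give no bound for their norms. The results below the critical radius are asymptotic and make no claim about a fixed noise level.
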